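# Freezing the Majorize-Minimize Metric: Posterior Covariance and Warm-Start Mixing for ℓp-Type Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—The 3MH algorithm of Marnissi et al. preconditions Langevin proposals with a half-quadratic curvature matrix that is recomputed at every iteration. We ask whether this matrix needs to move. We consider log-concave posteriors in dimension $d$ built from smoothed $\ell_p$-type potentials of affine residuals, with $1<p\le2$. The curvature matrix evaluated at the root mean square residuals is shown to equal the inverse posterior covariance, up to factors depending only on $p$. A matrix with this property can be computed from the posterior mean alone or, with high probability and up to logarithmic factors, from one posterior sample. With that matrix frozen, the sampler mixes from a warm start in $\tilde O(d^\gamma)$ iterations, where $\gamma=\max\{1/2,\,2/(2p+1)\}$. The bound is uniform in the operators, the data, the number of potentials and the smoothing, and its exponent is sharp for $p\le3/2$. In contrast, for $p<2$ there are posteriors with condition number at most 2 on which the moving matrix needs $\tilde\Omega(d^{2/(p-1)})$ iterations from a warm start, for every admissible stepsize. These examples have about $d^{1/(p-1)}$ prior terms. With only $d$ terms, the lower bound is $\tilde\Omega(d^2)$.**

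***Index Terms*—MCMC methods, Majorization-Minimization, posterior covariance, Lewis weights, mixing time**

## I. Introduction

Many signal recovery problems ask for an estimate of $x\in\mathbb R^d$, with error bars, from noisy measurements $z$ of $Hx$. In the Bayesian approach, a Gaussian likelihood is often combined with an edge-preserving prior. This leads to a posterior density
$$\pi(x)\propto e^{-\mathcal J(x)},\qquad \mathcal J(x)=\sum_{s=1}^S\psi_s(\|r_s(x)\|),\qquad r_s(x)=V_sx-c_s. \tag{1}$$
The data term is the summand with $V_s=H$, $c_s=z$ and a quadratic $\psi_s$.

Such densities are usually badly conditioned, because of the operators and because the potentials are nearly nonsmooth. Marnissi, Chouzenoux, Benazza-Benyahia and Pesquet [1] proposed to precondition the Metropolis adjusted Langevin algorithm (MALA) with the curvature $Q(x)$ of a quadratic tangent majorant of $\mathcal J$ at the current state. Their method is called 3MH. One motivation for it is that a good constant preconditioner seems to require unknown posterior moments. The constant matrix offered in [1] uses the largest curvature of the potentials, which blows up as the smoothing vanishes.

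We ask whether the Majorize-Minimize (MM) construction contains a better constant matrix, and whether moving the matrix helps once the chain is warm. For $\ell_p$-type potentials with $1<p\le2$, we obtain three answers.

1. One fixed matrix of the MM form gives the posterior variance of every linear functional, up to factors depending only on $p$. An empirical covariance needs more than $d$ samples just to be invertible. Here one sample suffices, up to logarithmic factors.
2. Freezing this matrix gives a warm-start mixing time that is sublinear in $d$ and contains no condition number.
3. For $p<2$, letting the matrix move can be far slower, even when its spectrum stays in $[1,2]$. The condition number of the majorant, suggested in [1, Sec. VI] as a likely factor in the speed of 3MH, therefore does not by itself control that speed.

Section II gives the assumptions and reviews earlier work. The frozen metric is constructed in Section III and the resulting sampler is analyzed in Section IV. Section V contains the lower bounds, and Section VI concludes.

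## II. Problem statement and related work

### A. Model and MM curvature matrix

**Assumption II.1.** *The matrices $V_s$ are nonzero and $\bigcap_s\operatorname{Ker}V_s=\{0\}$. Each $\psi_s$ is even and of class $C^2$, and $\omega_s(u)=\dot\psi_s(u)/u$, extended by continuity at $0$, is positive. For some $\alpha\in[0,1]$ and every $s$,*
$$(\forall u>0)\qquad \alpha\,\omega_s(u)\le\ddot\psi_s(u)\le\omega_s(u).$$

The upper bound is the usual half-quadratic condition that $\psi_s(\sqrt\cdot)$ be concave [1], [2]. The potential $\lambda(\delta^2+u^2)^{p/2}$, with $1\le p\le2$, satisfies the assumption with $\alpha=p-1$ for all $\lambda,\delta>0$. This is the family of exponential power priors used in [1, Sec. V-B]. Smoothed $\ell_1$ and total variation priors correspond to $\alpha=0$.

The MM curvature matrix, which is $\mathbf Q_1$ in [1] with $\zeta=0$, reads
$$Q(x)=\sum_s\omega_s(\|r_s(x)\|)\,V_s^\top V_s .$$
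Since $u\dot\omega_s=\ddot\psi_s-\omega_s$, we have
$$0<u\le v\quad\Longrightarrow\quad 1\le\frac{\omega_s(u)}{\omega_s(v)}\le\Big(\frac vu\Big)^{1-\alpha}. \tag{2}$$
The Hessian of $\psi_s(\|\cdot\|)$ has radial eigenvalue $\ddot\psi_s$ and tangential eigenvalues $\omega_s$. Hence
$$\alpha Q(x)\preceq\nabla^2\mathcal J(x)\preceq Q(x). \tag{3}$$
The density $\pi$ is proper and log-concave, and $\nabla\mathcal J$ is Lipschitz.

We study Metropolis-Hastings chains with proposal
$$\mathsf g(\cdot\mid x)=\mathcal N\Big(x-\frac{\varepsilon^2}2M^{-1}\nabla\mathcal J(x),\ \varepsilon^2M^{-1}\Big). \tag{4}$$
The 3MH algorithm takes $M=Q(x)$ and $\varepsilon\in\,]0,\sqrt2]$. We call the chain *frozen* when $M$ is constant.

A law $\mu$ is *$W$-warm* if $\mu\le W\pi$. We write $\|y\|_A^2=y^\top Ay$. The letters $c,C$ denote positive universal constants, and $c_\alpha,C_\alpha$ depend only on $\alpha$. Their values may change between occurrences. The symbols $\tilde O,\tilde\Omega$ hide logarithmic factors and the dependence on $\alpha$.

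### B. Related work

Geometric ergodicity of position-dependent Langevin proposals is studied in [1], [3] for metrics with bounded spectrum. Mixing bounds are available for self-concordant metrics [4], but $Q(\cdot)$ is not self-concordant uniformly over the class above.

With a constant metric, MALA mixes from a warm start in $\tilde O(\sqrt d)$ iterations times the global condition number [5], [6]. The proximal sampler of [7] handles Hölder gradients. Its bounds depend on the global Hölder constant, and its stepsize for $\sum_i|x_i|^p$ is of order $d^{-1/p}$. For product Laplace targets, the optimal scaling of MALA is $d^{-2/3}$ [8]. Spectral gaps for nonsmooth targets are obtained in [9], and the rarity of high-curvature regions is exploited for unadjusted chains in [10]. These results do not supply a metric that removes the conditioning of (1).

Covariance bounds that combine the Brascamp–Lieb inequality [11] with electrical network estimates are classical for random surfaces. The closest work we know is [12], which treats $|u|^p$ potentials on discrete tori. The fixed point used in Section III-B is also not new. It appears, with a variational mean, in approximate inference [13]. For homogeneous potentials and zero residuals it defines the Lewis position [14], and the contraction argument is due to Cohen and Peng [15]. Lewis position has been used to bound isotropic constants of subspaces of $L_p$, see e.g. [16]. To our knowledge, its dimension-free comparison with the true covariance, in every direction and for arbitrary $V_s$ and $c_s$, is new.

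### C. Tools on log-concave distributions

Let $X\sim\pi$ have mean $m$ and covariance $\Gamma$. We use the following results.

- **(T1)** [11] If $\nabla^2\mathcal J\succ0$, then $\operatorname{Var}f(X)\le\mathsf E\|\nabla f(X)\|^2_{(\nabla^2\mathcal J(X))^{-1}}$.
- **(T2)** (Cramér–Rao) $\Gamma^{-1}\preceq\mathsf E[\nabla\mathcal J\nabla\mathcal J^\top]=\mathsf E\nabla^2\mathcal J$.
- **(T3)** [17] If $r$ is affine and $t^2=\mathsf E\|r(X)\|^2>0$, then $\mathsf P(\|r(X)\|\ge ut)\le Ce^{-cu}$ for $u\ge0$.
- **(T4)** [18] If $r$ is affine and $\mathsf P(\|r(X)\|\le u)\le b<1$, then $\mathsf P(\|r(X)\|\le\theta u)\le C_b\,\theta\,\mathsf P(\|r(X)\|\le u)$ for $\theta\in[0,1]$, where $C_b$ depends only on $b$.
- **(T5)** [19] $\operatorname{Var}f(X)\le C\log(2d)\,\mathsf E\|\nabla f(X)\|_\Gamma^2$.
- **(T6)** [20, Ch. 4] Suppose that $\operatorname{Var}f\le K\,\mathsf E\|\nabla f\|^2$ for all $f$. Then every 1-Lipschitz $f$ satisfies $\|f-\mathsf Ef\|_{L^k}\le Ck\sqrt K$ for $k\ge2$. Moreover, the semigroup generated by $\Delta-\nabla\mathcal J\cdot\nabla$ contracts centered functions in $L^2(\pi)$ by the factor $e^{-t/K}$.

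## III. Proposed metric

### A. Curvature at the root mean square residuals

Define
$$\tau_s^2=\operatorname{tr}(V_s\Gamma V_s^\top),\qquad t_s^2=\mathsf E\|r_s(X)\|^2=\|r_s(m)\|^2+\tau_s^2,$$
$$w_s=\omega_s(t_s),\qquad \overline Q=\sum_sw_sV_s^\top V_s .$$

**Lemma III.1.**

*(i) For $\theta\in\,]0,1/4]$, $\ \mathsf P(\|r_s(X)\|\le\theta t_s)\le C\theta\,\tau_s^2/t_s^2$. In particular, this probability is at most $C\theta$ for every $\theta>0$.*

*(ii) Let $A=\sum_sa_sV_s^\top V_s$ with all $a_s>0$. For all vectors $f_s$,*
$$\Big\|\sum_sV_s^\top f_s\Big\|^2_{A^{-1}}\le\sum_s\frac{\|f_s\|^2}{a_s}. \tag{5}$$
*Consequently,*
$$\overline QA^{-1}\overline Q\preceq\sum_s\frac{w_s^2}{a_s}V_s^\top V_s. \tag{6}$$

*Proof.* (i) By (T3), $\mathsf E\|r_s\|^4\le Ct_s^4$. The Paley–Zygmund inequality then bounds $\mathsf P(\|r_s\|\le t_s/4)$ by a universal $b<1$. This probability is also at most $16\tau_s^2/t_s^2$. Indeed, this is Chebyshev's inequality if $\|r_s(m)\|\ge t_s/2$, and otherwise $\tau_s^2>3t_s^2/4$. Now apply (T4) with $u=t_s/4$.

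(ii) By Cauchy–Schwarz, $\sum_sf_s^\top V_sy\le(\sum_s\|f_s\|^2/a_s)^{1/2}\|y\|_A$ for every $y$. This gives (5), which is Thomson's principle for networks. Taking $f_s=w_sV_sy$ in (5) gives (6). □

The right-hand side of (6) is a sum of terms that each involve a single weight. Its expectation can thus be computed without knowing how the residuals depend on each other.

**Theorem III.1.** *Suppose that Assumption II.1 holds.*

*(i) For every $\alpha\in[0,1]$, $\ \mathsf E[Q(X)^{-1}]\preceq\frac54\overline Q^{-1}$. If the moving metric satisfies $\operatorname{Var}f\le\Lambda\,\mathsf E\|\nabla f\|^2_{Q(X)^{-1}}$ for all smooth $f\in L^2(\pi)$, then*
$$\Gamma\preceq\tfrac54\Lambda\,\overline Q^{-1},\qquad \operatorname{Var}f\le C\Lambda\log(2d)\,\mathsf E\|\nabla f\|^2_{\overline Q^{-1}}. \tag{7}$$

*(ii) If $\alpha>0$, then*
$$c\,\alpha\,\overline Q^{-1}\preceq\Gamma\preceq\frac5{4\alpha}\,\overline Q^{-1}. \tag{8}$$

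*Proof.* (i) By (2),
$$\frac{w_s}{\omega_s(u)}\le\max\Big\{1,\frac u{t_s}\Big\}\le1+\frac{u^2}{4t_s^2}.$$
Apply (6) with $A=Q(X)$ and take expectations. We obtain $\overline Q\,\mathsf E[Q(X)^{-1}]\,\overline Q\preceq\frac54\overline Q$, which is the first claim. Testing the assumed inequality on linear functions gives the bound on $\Gamma$. Then (T5) gives the rest of (7).

(ii) By (3) and (T1), we can take $\Lambda=1/\alpha$, which proves the upper bound. By (2) and Lemma III.1(i),
$$\frac{\mathsf E\,\omega_s(\|r_s\|)}{w_s}\le1+(1-\alpha)\int_0^1\theta^{\alpha-2}\,\mathsf P(\|r_s\|\le\theta t_s)\,d\theta\le\frac C\alpha .$$
Hence (T2) and (3) yield $\Gamma^{-1}\preceq\mathsf EQ(X)\preceq(C/\alpha)\overline Q$. □

**Remark III.1.** By (7), freezing the metric increases the relaxation time of the preconditioned Langevin diffusion by at most a factor $C\log(2d)$. This holds for smoothed total variation too. However, no uniform upper bound as in (8) holds at $\alpha=0$. Take $d=1$ and $\mathcal J(x)=\lambda\sum_\pm(\lambda^{-4}+(x\pm1)^2)^{1/2}$. As $\lambda\to+\infty$, we have $\Gamma\to1/3$ and $\overline Q\to+\infty$.

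### B. Construction from a single point

The definition of $\overline Q$ involves $\Gamma$, but (8) allows us to remove this dependence. For $x\in\mathbb R^d$ and $M\succ0$, let
$$T_x(M)=\sum_s\omega_s\Big(\sqrt{\|r_s(x)\|^2+\operatorname{tr}(V_sM^{-1}V_s^\top)}\Big)V_s^\top V_s .$$
The positive definite matrices form a complete metric space under the Thompson distance
$$D(A,B)=\min\{\lambda\ge0:\ e^{-\lambda}A\preceq B\preceq e^\lambda A\}.$$
If $D(A,B)=\lambda$, the arguments of $\omega_s$ in $T_x(A)$ and $T_x(B)$ differ by a factor at most $e^{\lambda/2}$. By (2), $T_x$ is therefore a $\frac12$-contraction. Its unique fixed point $Q_\star(x)$ satisfies
$$(\forall M\succ0)\qquad D(Q_\star(x),M)\le2\,D(T_x(M),M). \tag{9}$$

**Theorem III.2.** *Suppose that Assumption II.1 holds with $\alpha>0$.*

*(i) At the posterior mean, $\ c\,\alpha^2\,Q_\star(m)^{-1}\preceq\Gamma\preceq C\alpha^{-2}\,Q_\star(m)^{-1}$.*

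*(ii) Let $X'$ have a $W$-warm law, let $\eta\in\,]0,1[$, and set $\ell_0=\log(8dW/\eta)$. With probability at least $1-\eta$,*
$$c\,\frac{\alpha^2}{\ell_0^2}\,Q_\star(X')^{-1}\preceq\Gamma\preceq C\,\frac{\ell_0^2}{\alpha^2}\,Q_\star(X')^{-1}.$$

*Proof.* (i) We have $T_m(\Gamma^{-1})=\overline Q$, and $D(\overline Q,\Gamma^{-1})\le\log(C/\alpha)$ by (8). Apply (9) with $M=\Gamma^{-1}$.

(ii) Set $Z_s=\|V_s(X'-m)\|/\tau_s$ and $u_s=(\|r_s(X')\|^2+\tau_s^2)^{1/2}$. The triangle inequality gives $|u_s-t_s|\le Z_s\tau_s$, while $\tau_s\le\min\{u_s,t_s\}$. Hence, by (2),
$$(1+Z_s)^{-1}\le\omega_s(u_s)/w_s\le1+Z_s. \tag{10}$$
The matrices $B_s=w_s\overline Q^{-1/2}V_s^\top V_s\overline Q^{-1/2}$ sum to $I$. Therefore, for every $a>0$,
$$\sum_s(1+Z_s)B_s\preceq(1+a+Y)\,I,\qquad Y=\sum_s(Z_s-a)_+\operatorname{tr}B_s .$$
By (T3), $\mathsf EY\le CWd\,e^{-ca}$. With $a=C\ell_0$, we thus have $Y\le1$ with probability at least $1-\eta$. On this event,
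$$\sum_s(1+Z_s)\,w_sV_s^\top V_s\preceq(a+2)\,\overline Q .$$

Let $A=T_{X'}(\Gamma^{-1})$. The upper bound in (10) gives $A\preceq(a+2)\overline Q$. The lower bound in (10) and (6) give $\overline QA^{-1}\overline Q\preceq(a+2)\overline Q$. It follows that $D(A,\Gamma^{-1})\le\log(a+2)+\log(C/\alpha)$, and (9) concludes. □

### C. Proposed sampling algorithm

> **Algorithm 1** Frozen MM sampler
>
> **Input:** independent warm draws $X'$ and $x^{(0)}$, and a stepsize $\varepsilon$.
>
> 1. Set $M_0=Q(X')$. Iterate $M_j=T_{X'}(M_{j-1})$ until $D(M_j,M_{j-1})\le1$.
> 2. Factorize $M=M_j$ once.
> 3. Run the Metropolis-Hastings chain with proposal (4) from $x^{(0)}$.

By contraction, the output of Step 1 satisfies $D(M_j,Q_\star(X'))\le1$. The step takes at most $2+\log_2\max\{1,D(M_1,M_0)\}$ iterations, which is doubly logarithmic in the initial spectral mismatch. Step 3 needs no determinant and no further factorization.

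## IV. Convergence analysis

Set $\gamma=\max\{1/2,\ 2/(3+2\alpha)\}$. We consider any constant matrix that satisfies the following condition.

**Assumption IV.1.** *There exists $\kappa\ge1$ such that $\overline Q\preceq M\preceq\kappa\,\Gamma^{-1}$.*

By Theorem III.1, $M=\overline Q$ is admissible with $\kappa=5/(4\alpha)$ when $\alpha>0$. For any $\alpha\ge0$, it is admissible with $\kappa=\max\{1,5\Lambda/4\}$.

All our objects transform consistently under linear changes of variables, so we may assume that $M=I$. Let $(X_t)$ be the stationary solution of
$$dX_t=-\nabla\mathcal J(X_t)\,dt+\sqrt2\,dB_t .$$
The key estimate controls the variation of the gradient along this process without using its Lipschitz constant.

**Proposition IV.1.** *Suppose that Assumptions II.1 and IV.1 hold with $M=I$. There is a universal $c_0\in\,]0,1]$ such that, for $k\ge\log(8\kappa d)$ and $h=c_0/(\kappa d^\gamma k^4)$,*
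$$\mathsf P\Big(\int_0^h\|\nabla\mathcal J(X_t)-\nabla\mathcal J(X_0)\|^2dt>\frac1{2k}\Big)\le e^{-k/2}.$$

*Proof.* See Appendix A. □

**Theorem IV.1.** *Suppose that Assumptions II.1 and IV.1 hold, with $\alpha\in[0,1]$. Let $\mu_0$ be $W$-warm, let $\eta\in\,]0,1[$, and set $\ell=\log(8\kappa dW/\eta)$. For suitable universal constants $c$ and $C$, the frozen kernel $P$ with $\varepsilon^2=c/(\kappa d^\gamma\ell^4)$ satisfies*
$$\|\mu_0P^n-\pi\|_{\rm TV}\le\eta\qquad\text{for every }n\ge C\kappa^2d^\gamma\ell^6 .$$

*Proof.* As in [5], we compare the proposal with the diffusion. The comparison is then used in the manner of a weak Poincaré inequality [21]. Let $k=C_1\ell$, where $C_1\ge8$ is chosen below. Take $h$ as in Proposition IV.1, and $\varepsilon^2=2h$.

*Comparison of the kernels.* Define the martingale
$$N_t=\frac1{\sqrt2}\int_0^t\big(\nabla\mathcal J(X_u)-\nabla\mathcal J(X_0)\big)^\top dB_u .$$
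Since $\nabla\mathcal J$ is Lipschitz, Girsanov's theorem applies. The process whose drift is frozen at $-\nabla\mathcal J(X_0)$ has density $\mathcal E=\exp(N_h-\langle N\rangle_h/2)$ with respect to the diffusion on $[0,h]$. Its transition over $[0,h]$ is the proposal (4).

By Proposition IV.1, $\mathsf P(\langle N\rangle_h>1/(4k))\le e^{-k/2}$. The exponential martingale inequality gives
$$\mathsf P\big(N_h\le-\tfrac12,\ \langle N\rangle_h\le\tfrac1{4k}\big)\le e^{-k/2}.$$
Hence $\mathsf P(\mathcal E<1/2)\le2e^{-k/2}$.

Let $\mu_D$ be the law of $(X_0,X_h)$, which is symmetric by reversibility. Let $\beta_0$ be the part of this law coming from the event $\{\mathcal E<1/2\}$. Then
$$\pi(x)\,\mathsf g(y\mid x)\,dx\,dy\ge\tfrac12(\mu_D-\beta_0).$$
The measure $\mu_P(dx,dy)=\pi(dx)P(x,dy)$ dominates the minimum of the left-hand side and its transpose. Let $\beta$ be the sum of $\beta_0$ and its transpose. It has mass $b\le4e^{-k/2}$, and
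$$\nu=\mu_P-\tfrac12\mu_D+\tfrac12\beta\ \ge0 .$$

*Contraction.* Norms of functions are taken in $L^2(\pi)$. Let $f$ be centered with $|f|\le W$, and put $f'=Pf$. Then $\|f'\|^2=\int f'(x)f(y)\,d\mu_P$. We split this integral according to $\mu_P=\frac12\mu_D-\frac12\beta+\nu$.

By (T5), $\pi$ satisfies a Poincaré inequality with constant $K=C\kappa k\ge1$. By (T6), the first part is at most $\frac12e^{-h/K}\|f\|^2$. The second is at most $\frac12bW^2$. Since $\mu_P$ and $\mu_D$ have marginals $\pi$, the third is at most
$$\tfrac12\int\big(f'(x)^2+f(y)^2\big)\,d\nu\le\tfrac12\|f\|^2+\tfrac12bW^2 .$$
As $h\le K$, we obtain
$$\|Pf\|^2\le\Big(1-\frac h{4K}\Big)\|f\|^2+bW^2 .$$

We iterate this from $f=d\mu_0/d\pi-1$. By reversibility, $\mu_0P^n$ has density $1+P^nf$, so that
$$4\|\mu_0P^n-\pi\|_{\rm TV}^2\le W^2e^{-nh/(4K)}+16W^2\,\frac Kh\,e^{-k/2}.$$
Here $K/h\le C\kappa^2d^\gamma k^5$. The second term is therefore at most $C\eta^2k^5e^{-k/4}$, which is at most $\eta^2$ for a large universal $C_1$. The first term is at most $\eta^2$ for the stated values of $n$. □

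**Corollary IV.1.** *Suppose that Assumption II.1 holds with $\alpha>0$ and that both inputs of Algorithm 1 are $W$-warm. Let $\eta\in\,]0,1[$. For a stepsize depending only on $(\alpha,d,W,\eta)$, the law of $x^{(n)}$ is within $2\eta$ of $\pi$ in total variation as soon as*
$$n\ge C_\alpha\,d^\gamma\log^{14}(8dW/\eta).$$

*Proof.* By (8) and Theorem III.2(ii), with probability at least $1-\eta$ the matrix $C\alpha^{-3}\ell_0^2M_j$ satisfies Assumption IV.1 with $\kappa=C\alpha^{-5}\ell_0^4$. The scalar factor can be absorbed in $\varepsilon^2$. Apply Theorem IV.1 conditionally on $X'$, noting that $\ell\le C_\alpha\ell_0$. □

## V. Lower bounds on separable models

Let $n_{\rm mix}$ be the smallest $n$ such that $\|\mu_0P^n-\pi\|_{\rm TV}\le1/4$ for every 2-warm $\mu_0$. Suppose that $\pi=\pi_1^{\otimes d}$, and that the proposal is a product of identical one-dimensional kernels $\mathsf g_1$. Define
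$$\varphi(u,v)=\pi_1(u)\,\mathsf g_1(v\mid u),\qquad L(u,v)=\log\frac{\varphi(u,v)}{\varphi(v,u)},$$
$$\mathfrak h=\frac12\iint\varphi\,\big(1-e^{-L/2}\big)^2,\qquad \mathfrak j=\iint(v-u)^2\varphi .$$

**Lemma V.1.** *We have*
$$n_{\rm mix}\ge\max\Big\{\frac{e^{d\mathfrak h}}8,\ \frac{c}{\mathfrak j\,\|\pi_1\|_\infty^2}\Big\}.$$

*Proof.* Let $E$ be the set where $x_1$ lies below its median, and take $\mu_0=\pi(\cdot\mid E)$. Mixing at time $n$ forces the stationary chain to satisfy
$$\mathsf P(x^{(0)}\in E,\ x^{(n)}\notin E)\ge1/8. \tag{11}$$
Since $\min\{a,b\}\le\sqrt{ab}$, the stationary acceptance rate is at most $(1-\mathfrak h)^d$. The probability in (11) is thus at most $ne^{-d\mathfrak h}$, which gives the first bound.

Next, $1-\lambda^n\le n(1-\lambda)$ on $[-1,1]$. The spectral theorem then gives $\mathsf E(x_1^{(n)}-x_1^{(0)})^2\le n\mathfrak j$, the Markov type inequality of [22]. Hence, for every $a>0$, the probability in (11) is at most $a\|\pi_1\|_\infty+n\mathfrak j/a^2$. Take $a=1/(16\|\pi_1\|_\infty)$. □

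### A. The moving metric

As in [5], [23], our example perturbs a Gaussian at a small scale. Here the rejections are caused by the resulting variation of the metric.

**Theorem V.1.** *Let $p=1+\alpha\in[1,2[$. There exists $c_\alpha>0$ with the following property. Let $d\ge3$, and let $S$ be a positive multiple of $d$ such that $S^\alpha\log^2S\le c_\alpha d$. Then there is a denoising posterior ($H=I$) with $S$ prior terms of the form $\lambda(\delta^2+u^2)^{p/2}$ such that*
$$(\forall x\in\mathbb R^d)\qquad I\preceq\nabla^2\mathcal J(x)\preceq Q(x)\preceq2I,$$
*and on which 3MH satisfies, for every $\varepsilon\in\,]0,\sqrt2]$,*
$$n_{\rm mix}\ge c_\alpha\,(S/\log S)^2 .$$

*Proof.* See Appendix B. □

**Remark V.1.** For large $d$, three choices of $S$ are of interest.

- With $S=d$, the bound is $\tilde\Omega(d^2)$.
- For $p>1$, taking $S$ of order $(d/\log^2d)^{1/(p-1)}$ gives $\tilde\Omega(d^{2/(p-1)})$.
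- For $p=1$, taking $\log S$ of order $\sqrt d$ gives $e^{c\sqrt d}$. Thus no bound polynomial in $d$ and the condition number alone holds for 3MH.

On these examples, lazy MALA mixes in $\tilde O(\sqrt d)$ iterations from a warm start [6]. The matrix $Q(x)$ is diagonal and coincides with $\mathbf Q_3$ of [1], so the lower bound covers that variant as well.

### B. The frozen metric

**Proposition V.1.** *Let $p=1+\alpha\in[1,3/2]$ and $d\ge3$. Let $\mathcal J(x)=\frac1p\sum_i(\delta^2+x_i^2)^{p/2}$. For a sufficiently small $\delta>0$, the frozen chain with $M=\overline Q$ satisfies*
$$n_{\rm mix}\ge c_\alpha(d/\log d)^\gamma\qquad\text{for every }\varepsilon>0 .$$

*Proof.* See Appendix C. □

In this example $\overline Q$ and $\Gamma$ are scalar matrices of order one, so $\kappa\le C$. The exponent in Theorem IV.1 is therefore sharp for $\alpha\le1/2$. At $p=1$, it agrees with the scaling limit in [8].

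## VI. Conclusion

For $\ell_p$-type potentials with $1<p\le2$, the MM construction determines the posterior covariance, up to constants depending on $p$, from the posterior mean. One warm sample determines it up to logarithmic factors. Freezing the resulting matrix removes the conditioning of the problem from the warm-start mixing time. For $p<2$, updating the matrix can instead cost a large power of the dimension.

The burn-in phase and nonconvex potentials are not covered, and a moving metric may remain useful there. For $p=1$, the mixing bound retains the factor $\kappa^2$. We have not proved an upper bound for 3MH matching Theorem V.1.

## Appendix A: Proof of Proposition IV.1

Assumption II.1 remains true when $\alpha$ is decreased. We may therefore assume that $\alpha\le1/2$, so that $\gamma=2/(3+2\alpha)$. Since $\overline Q\preceq I$ and $\Gamma\preceq\kappa I$,
$$\|\cdot\|\le\|\cdot\|_{\overline Q^{-1}},\qquad \sum_sw_s\|V_s\|_F^2\le d,\qquad \sum_sw_s\tau_s^2\le\kappa d, \tag{12}$$
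where $\|\cdot\|_F$ is the Frobenius norm. By (T5), the Poincaré constant of $\pi$ is at most $K=C\kappa k$.

*1) Splitting the gradient.* For $\rho\in\,]0,1/8]$, write $\nabla\mathcal J=G+R$ with
$$G(x)=\sum_s\omega_s\big(\max\{\|r_s(x)\|,\rho t_s\}\big)V_s^\top r_s(x).$$
Let $\chi_s$ be the projection of $\|r_s\|/t_s$ onto $[\rho,1]$. The map $G$ is Lipschitz. By Assumption II.1 and (2), its Jacobian satisfies, almost everywhere,
$$0\preceq\nabla G\preceq\sum_s\chi_s^{\alpha-1}w_sV_s^\top V_s. \tag{13}$$
The Frobenius norm is monotone on positive semidefinite matrices. Applying (5) with $A=\overline Q$ to each column of the right-hand side of (13), we get
$$\|\nabla G\|_F^2\le\Phi_1^2:=\sum_s\chi_s^{2\alpha-2}\,w_s\|V_s\|_F^2 .$$

Next, $R=\sum_sV_s^\top f_s$, where $f_s$ vanishes unless $\|r_s\|<\rho t_s$. Moreover, $\|f_s\|\le\dot\psi_s(\rho t_s)\le\rho^\alpha t_sw_s$ by convexity and (2). Hence (5) gives
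$$\|R\|^2\le\Phi_2^2:=\rho^{2\alpha-2}\sum_sw_s\,(2\rho t_s-\|r_s\|)_+^2 .$$

Lemma III.1(i) yields $\mathsf E\chi_s^{-a}\le1+C\int_\rho^1\theta^{-a}d\theta$ for $a\in[1,2]$. It also yields $\mathsf E(2\rho t_s-\|r_s\|)_+^2\le C\rho^3\tau_s^2$. With (12), we deduce that
$$\mathsf E\chi_s^{-1}\le C\log\frac1\rho,\qquad \mathsf E\Phi_1^2\le Cd\rho^{2\alpha-1}\log\frac1\rho,\qquad \mathsf E\Phi_2^2\le C\kappa d\rho^{2\alpha+1}. \tag{14}$$

*2) A lower bound on the covariance.* In this step only, take $\rho=1/(8\kappa d)$. For a unit vector $e$, let $\iota=\mathsf E(e^\top\nabla\mathcal J)^2$. Integration by parts, (13) and (14) give
$$\iota=\mathsf E[e^\top\nabla G\,e]+\mathsf E[(e^\top R)(e^\top\nabla\mathcal J)]\le C\log(8\kappa d)+C\sqrt\iota .$$
Hence $\iota\le Ck$. By (T2), $\Gamma\succeq I/(Ck)$, and so
$$\|V_s\|_F^2\le Ck\,\tau_s^2\le Ck\,t_s^2. \tag{15}$$

*3) Higher moments.* From now on, take $\rho=d^{-\gamma/2}/8$. Then $d\rho^{2\alpha+3}\le1$ and $\log(1/\rho)\le k$. The map $\chi\mapsto\chi^{\alpha-1}$ is $\rho^{\alpha-2}$-Lipschitz on $[\rho,1]$. By the triangle inequality and (15),
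$$|\Phi_1(x)-\Phi_1(y)|^2\le\rho^{2\alpha-4}\sum_s\frac{\|V_s\|_F^2}{t_s^2}\,w_s\|V_s(x-y)\|^2\le Ck\rho^{2\alpha-4}\|x-y\|^2 .$$
Similarly, $\Phi_2$ is $\rho^{\alpha-1}$-Lipschitz. Combining (T6) with (14), we obtain
$$\begin{aligned}\|\Phi_1\|_{L^k}^2&\le Ckd\rho^{2\alpha-1}+C\kappa k^4\rho^{2\alpha-4}\le C\kappa k^4\rho^{-4},\\ \|\Phi_2\|_{L^k}^2&\le C\kappa d\rho^{2\alpha+1}+C\kappa k^3\rho^{2\alpha-2}\le C\kappa k^3\rho^{-2}.\end{aligned} \tag{16}$$

*4) Increments along the diffusion.* We use the forward-backward decomposition of Lyons and Zheng [24]. Suppose first that $G$ is smooth. Apply Itô's formula to $(X_u)_{u\le t}$ and to its time reversal, which has the same law. The drift terms cancel on subtraction. Thus $G(X_t)-G(X_0)$ is half the difference of two random vectors, each distributed as
$$Y_t=\sqrt2\int_0^t\nabla G(X_u)\,dB_u .$$
Itô's formula and Hölder's inequality give
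$$\frac d{dt}\mathsf E\|Y_t\|^k\le k(k-1)\big(\mathsf E\|Y_t\|^k\big)^{1-2/k}\,\big\|\,\|\nabla G\|_F\big\|_{L^k}^2 .$$
After integration,
$$\|G(X_t)-G(X_0)\|_{L^k}^2\le2kt\,\big\|\,\|\nabla G\|_F\big\|_{L^k}^2 .$$
This inequality extends to Lipschitz $G$ by mollification. By stationarity, we also have $\|R(X_t)-R(X_0)\|_{L^k}\le2\|\Phi_2\|_{L^k}$.

Let $\mathcal A$ be the integral in the proposition. Minkowski's inequality and (16) give
$$\|\mathcal A\|_{L^{k/2}}\le C\big(\kappa k^5h^2\rho^{-4}+\kappa k^3h\rho^{-2}\big)\le\frac{Cc_0}k,$$
because $h\rho^{-2}=64c_0/(\kappa k^4)$. For small $c_0$, this is at most $1/(2ek)$. Markov's inequality concludes. □

## Appendix B: Proof of Theorem V.1

Write $S=kd$, and set $\delta=A(\log S)/S$. The constant $A\ge1$ depends only on $\alpha$ and is fixed in the last step. We take $c_\alpha\le(1-\alpha)/(48A)$. Since $1+\log k\le\log S$, the hypothesis gives
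$$k\delta\le\frac{1-\alpha}{48},\qquad k\delta^{1-\alpha}(1+\log k)\le1. \tag{17}$$

*1) The model.* Let $\mathcal J(x)=\sum_iU(x_i)$, where
$$U(u)=\frac{u^2}2+\sum_{j=1}^k\psi\Big(u-\frac jk\Big),\qquad \psi(u)=\frac{\delta^2}{4p}\Big(1+\frac{u^2}{\delta^2}\Big)^{p/2}.$$
Then $\omega(u)=\frac14(1+u^2/\delta^2)^{(\alpha-1)/2}$, and $Q(x)=\operatorname{Diag}(q(x_i))$ with $q(u)=1+\sum_j\omega(u-j/k)$.

On each side of $u$, the $(i+1)$-th nearest center is at distance at least $i/k$. Therefore, by (17),
$$q(u)-1\le\frac12\Big(1+\sum_{i=1}^k(k\delta/i)^{1-\alpha}\Big)\le\frac12\big(1+k\delta^{1-\alpha}(1+\log k)\big)\le1 .$$
It follows that $1\le\ddot U\le q\le2$ and $|\dot U(u)|\le2|u|+1$. The mode of $\pi_1$ lies in $[0,1]$, so $\pi_1\le1$ on $\mathbb R$ and $\pi_1\ge c$ on $[0,2]$. Finally, $\mathsf E\dot U^2=\mathsf E\ddot U\le2$ gives $\mathfrak j\le2\varepsilon^2$.

*2) Variation of the metric.* Consider the disjoint intervals $I_j=[j/k+\delta,\ j/k+2\delta]\subset[0,2]$. We have
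$$\dot\omega(\delta y)=-\frac{1-\alpha}{4\delta}\,y\,(1+y^2)^{(\alpha-3)/2},$$
and $y(1+y^2)^{(\alpha-3)/2}\ge1/6$ on $[1,2]$. Let $u\in I_j$. The centers to the left of $u$ contribute negatively to $\dot q(u)$. The $i$-th center to its right is at distance at least $i/(2k)$. Hence
$$\dot q(u)\le-\frac{1-\alpha}{4\delta}\Big(\frac16-2k\delta\sum_{i\ge1}i^{\alpha-2}\Big)\le-\frac{1-\alpha}{48\,\delta}, \tag{18}$$
where we used $\sum_ii^{\alpha-2}\le2/(1-\alpha)$ and (17).

*3) Asymmetry of the proposal.* Up to an additive constant,
$$\log\varphi(u,v)=-U(u)+\frac{\log q(u)}2-\frac{q(u)(v-u)^2}{2\varepsilon^2}-\frac{(v-u)\dot U(u)}2-\frac{\varepsilon^2\dot U(u)^2}{8q(u)}. \tag{19}$$
For $u\in[0,2]$ and $|v-u|\le\varepsilon/2$, differentiation gives
$$\partial_uL(u,v)=\dot q(u)\Big[\frac1{2q(u)}-\frac{(v-u)^2}{2\varepsilon^2}+\frac{\varepsilon^2\dot U(u)^2}{8q(u)^2}\Big]+O(1/\varepsilon),$$
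with a universal implied constant. The bracket is at least $1/8$. By (18), there is $B\ge8$, depending only on $\alpha$, such that for $\varepsilon\ge B\delta$,
$$\partial_uL(u,v)\le-\frac{1-\alpha}{768\,\delta}\qquad\text{whenever }u\in I_j,\ \ |v-j/k|\le\varepsilon/4 .$$
For each such $v$, it follows that $|L(u,v)|\ge(1-\alpha)/3072$ on at least half of $I_j$. On these $k$ disjoint rectangles, we also have $\varphi\ge c/\varepsilon$. Consequently $\mathfrak h\ge b_\alpha k\delta$, where $b_\alpha\in\,]0,1]$ depends on $\alpha$ and not on $A$.

*4) Conclusion.* Choose $A=2/b_\alpha$. If $\varepsilon\ge B\delta$, then $d\mathfrak h\ge2\log S$, and Lemma V.1 gives $n_{\rm mix}\ge S^2/8$. If $\varepsilon<B\delta$, the same lemma gives $n_{\rm mix}\ge c/(B\delta)^2$. Both bounds are at least $c_\alpha(S/\log S)^2$ after decreasing $c_\alpha$. □

## Appendix C: Proof of Proposition V.1

By symmetry, $\overline Q$ is a scalar matrix, which we absorb in $\varepsilon$. Formula (19) then holds with $q=1$ and $U(u)=(\delta^2+u^2)^{p/2}/p$. By Scheffé's lemma, $\mathfrak h=\mathfrak h(\varepsilon,\delta)$ is continuous on $]0,+\infty[\,\times[0,1]$.

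The proposal density is at most $1/\varepsilon$, so $1-\mathfrak h\le(\int\sqrt{\pi_1})^2/\varepsilon$. Hence there is a constant $\varepsilon_1\ge1$ such that $\mathfrak h\ge1/2$ for all $\varepsilon\ge\varepsilon_1$ and $\delta\in[0,1]$. Lemma V.1 settles this range. For $\varepsilon\le\varepsilon_1$, we have $\mathfrak j\le C\varepsilon^2$ and $\|\pi_1\|_\infty\le C$.

Consider first $\delta=0$. For $\lambda>0$ and $uv\ne0$, homogeneity gives
$$L(\lambda u,\lambda v)=\lambda^p\,\Theta(u,v)-\frac{\varepsilon^2\lambda^{2\alpha}}8\big(|u|^{2\alpha}-|v|^{2\alpha}\big),$$
where
$$\Theta(u,v)=U(v)-U(u)-\tfrac12(v-u)\big(\dot U(u)+\dot U(v)\big).$$
The limit $\Theta(0^-,1)$ equals $1/p-1/2$ if $p>1$, and $1$ if $p=1$. Thus $\Theta\ge c_\alpha$ on some compact rectangle of positive area in $]-1,0[\,\times\,]0,2[$.

Take $\lambda=\varepsilon$ small. On the dilated rectangle, whose area is $c_\alpha\varepsilon^2$, we have $L\ge c_\alpha\varepsilon^p$ and $\varphi\ge c/\varepsilon$. Hence
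$$\mathfrak h(\varepsilon,0)\ge c_\alpha\varepsilon^{2p+1}=c_\alpha\varepsilon^{2/\gamma}$$
for small $\varepsilon$. Since $p>2\alpha$, taking $\lambda$ large shows that $\mathfrak h(\varepsilon,0)>0$ for every $\varepsilon$. By continuity, there is $b_\alpha\in\,]0,1]$ such that $\mathfrak h(\varepsilon,0)\ge2b_\alpha\varepsilon^{2/\gamma}$ on $]0,\varepsilon_1]$.

By uniform continuity, for sufficiently small $\delta>0$ we have $\mathfrak h(\varepsilon,\delta)\ge b_\alpha\varepsilon^{2/\gamma}$ on $[1/d,\varepsilon_1]$. If $b_\alpha d\,\varepsilon^{2/\gamma}\ge\log d$, then $\varepsilon\ge1/d$, and Lemma V.1 gives $n_{\rm mix}\ge d/8$. Otherwise, it gives $n_{\rm mix}\ge c\,\varepsilon^{-2}\ge c_\alpha(d/\log d)^\gamma$. □
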